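# Optimal boundary weights for local polynomial fitting with dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent errors, Cheng, Fan and Marron showed that the triangular function is the best Lipschitz weight function for local polynomial fitting at an endpoint. We solve the endpoint problem for an equispaced design with stationary errors whose spectral density behaves like $|\omega|^{-2d}$ at the origin, $|d|<1/2$, and is bounded elsewhere. Among all nonnegative weight functions with the required moments, the asymptotic mean squared error constant is minimized by $t^{-d}(1-t)^{1-d}$ on $(0,1)$. This holds for every degree of fit and every order of derivative up to that degree. The minimizer is unique up to scaling and the minimum is explicit. The case $d=0$ is the earlier theorem without its smoothness restriction. For fractionally differenced noise we also find the exact form of the best nonnegative weights at every sample size.

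## 1. Introduction

The level and slope of a trend are often of most interest at the end of a record, where they are hardest to estimate. Local polynomial fitting keeps its order of bias there, but its accuracy depends on the weight function. Cheng, Fan and Marron (1997, Theorem 2) showed that the triangular function $(1-t)I_{[0,1]}(t)$ is best among nonnegative Lipschitz weight functions, whatever the degree $p$ of the fit and the order $\nu$ of the derivative. Sidorenko and Riedel (1993) obtain this weighting for $p=\nu+1$, study discrete designs and characterize local polynomial estimators by their sign changes. Gao (2018) and Armstrong and Kolesár (2020) study linear minimax estimation at a boundary. In all of these optimization problems the noise is uncorrelated.

Trends are usually observed with correlated errors. Hall and Hart (1990) show that long memory changes the rate of convergence. Beran and Feng (2002) derive the mean squared error of local polynomial fits under long memory, short memory and antipersistence, and Feng and Beran (2013) show that the rates are optimal. Robinson (2009) evaluates the variance constant for particular kernels. Optimal weights are known when there is no bias and the window is given: see Adenstedt (1974) for the mean, Dahlhaus (1995) for polynomial regression under long memory, and Luati and Proietti (2011) for kernels that are optimal in the Gauss–Markov sense. To our knowledge, the best boundary weight function under long memory or antipersistence has not been determined.

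We show that for memory parameter $d\in(-1/2,1/2)$ the best nonnegative weight function at an endpoint is
$$K_d(t)=t^{-d}(1-t)^{1-d}I_{(0,1)}(t),$$
for all $0\le\nu\le p$. Thus the universality found by Cheng, Fan and Marron persists throughout this range, and the triangular function is optimal only at $d=0$. The competing weight functions need not be continuous, bounded or compactly supported.

The problem is not convex. Moreover, for $d\ne0$ the variance is nonlocal, so the first-order conditions do not determine the kernel pointwise. The main task is to exclude gaps in the support of a minimizer. We do this in finite samples, by representing the covariance as the response of a planar network and counting sign changes. The idea of counting nodal domains of an extension to a half-plane comes from the spectral theory of nonlocal operators; see Frank and Lenzmann (2013) and Kwaśnicki and Mucha (2018).

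Section 2 gives the mean squared errors and Section 3 states the main theorem. Section 4 treats finite samples. Section 5 discusses efficiency and the scope of the results. The proofs occupy Section 6, and the constants are computed in the Appendix.

## 2. Mean squared errors at an endpoint

**2.1. Exact risk.** Suppose that $Y_i=f(i/n)+\varepsilon_i$, $i=1,\dots,n$. The errors have mean zero and autocovariances
$$\gamma(l)=\frac1{2\pi}\int_{-\pi}^{\pi}\cos(l\omega)g(\omega)\,d\omega,$$
where $g\ge0$ is even and integrable. Fix integers $0\le\nu\le p<n$ and a constant $C>0$. We estimate $f^{(\nu)}(0)$ over the class
$$\mathcal F=\{f\in C^{p+1}[0,1]:|f^{(p+1)}|\le C\}.$$

Vectors in $\mathbb R^n$ are extended by zero to sequences on $\mathbb Z$, and zeros are ignored in counting sign changes. For a summable sequence $x$, put $\hat x(\omega)=\sum_l x_le^{-\mathrm il\omega}$ and
$$(Gx)_i=\sum_l\gamma(i-l)x_l,\qquad \|x\|_g^2=\langle x,Gx\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat x|^2g .$$

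Take weights $k_1,\dots,k_n\ge0$, at least $p+1$ of them positive. The weighted least squares fit of degree $p$ gives the estimator
$$\widehat{f^{(\nu)}}(0)=\nu!\,n^\nu\sum_iw_iY_i,\qquad w_i=k_iP(i),\tag{1}$$
where $P$ is the unique polynomial of degree at most $p$ for which
$$\sum_i i^jw_i=\delta_{j\nu},\qquad j=0,\dots,p.\tag{2}$$

Let $\mathcal W_n$ be the closed set of vectors that satisfy (2) and have at most $p$ sign changes. These are exactly the vectors arising in (1) [Sidorenko and Riedel (1993), Theorem 3; see also Lemma 1]. Write $b(w)=\sum_i i^{p+1}w_i$ and $\kappa=Cn^{-p-1}/(p+1)!$. By Lemma 1, for $w\in\mathcal W_n$,
$$\sup_{f\in\mathcal F}E\big(\widehat{f^{(\nu)}}(0)-f^{(\nu)}(0)\big)^2=\nu!^2n^{2\nu}J(w),\qquad J(w)=\kappa^2b(w)^2+\|w\|_g^2.\tag{3}$$

**2.2. Asymptotic risk.** A *weight function* is a measurable $K\ge0$ on $(0,\infty)$ with $0<\int(1+t^{2p+1})K(t)\,dt<\infty$. Its equivalent kernel is $K^*=PK$, where the polynomial $P$ of degree at most $p$ is determined by $\int t^jK^*=\delta_{j\nu}$, $j=0,\dots,p$. Define
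$$B(K)=\int_0^\infty t^{p+1}K^*(t)\,dt,\qquad V_d(K)=\frac1{2\pi}\int_{-\infty}^{\infty}|\xi|^{-2d}\,|\widehat{K^*}(\xi)|^2\,d\xi,$$
where $\widehat{K^*}(\xi)=\int_0^\infty e^{-\mathrm i\xi t}K^*(t)\,dt$. We allow $V_d(K)=\infty$. Throughout,
$$\alpha=2(p+1-\nu),\qquad\beta=2\nu+1-2d,\qquad\eta=(-1)^{p-\nu}.$$

Since $K$ may be unbounded, we use it with bandwidth $h$ through the weights
$$k_i=\int_{(i-1)/N}^{i/N}K(t)\,dt,\qquad N=nh.\tag{4}$$

**CONDITION 1.** For some $d\in(-1/2,1/2)$ and $\sigma>0$, the function $|\omega|^{2d}g(\omega)$ is bounded and tends to $\sigma^2$ as $\omega\to0$.

This covers stationary invertible fractional ARIMA processes, and fractional Gaussian noise with any Hurst index $d+1/2\in(0,1)$. The following expansion is of the type given by Beran and Feng (2002). We include a proof because $K$ need not be smooth.

**THEOREM 1.** *Suppose that Condition 1 holds, and let $K$ be a weight function with bounded support and $V_d(K)<\infty$. As $h\to0$ and $nh\to\infty$, the risk (3) equals*
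$$\nu!^2\left\{\Big(\frac{C\,B(K)}{(p+1)!}\Big)^2h^{\alpha}+\frac{\sigma^2V_d(K)}{n^{1-2d}h^{\beta}}\right\}(1+o(1)).\tag{5}$$

## 3. Optimal weight function

Put $r=\alpha/(\alpha+\beta)$ and $s=1-r$. The leading term of (5) is smallest at
$$h_K=\left(\frac{\beta\,(p+1)!^2\,\sigma^2V_d(K)}{\alpha\,C^2B(K)^2\,n^{1-2d}}\right)^{1/(\alpha+\beta)},$$
where it takes the value
$$\nu!^2r^{-r}s^{-s}\Big(\frac{C}{(p+1)!}\Big)^{2s}\Big(\frac{\sigma^2}{n^{1-2d}}\Big)^{r}\,T_d(K)^{2/(2p+3-2d)},\tag{6}$$
with
$$T_d(K)=|B(K)|^{2\nu+1-2d}\,V_d(K)^{p+1-\nu}.$$
The best weight function is therefore the minimizer of $T_d$.

**THEOREM 2.** *Let $|d|<1/2$ and $0\le\nu\le p$. Every weight function $K$ satisfies*
$$T_d(K)\ge T_d(K_d),\qquad K_d(t)=t^{-d}(1-t)^{1-d}I_{(0,1)}(t).$$
*Equality holds if and only if $K(t)=aK_d(t/c)$ almost everywhere for some $a,c>0$. The minimum is determined by*
$$B(K_d)=\eta\binom{p+1}{\nu}\frac{\Gamma(p+2-d)\,\Gamma(p+\nu+3-2d)}{\Gamma(\nu+1-d)\,\Gamma(2p+4-2d)}\tag{7}$$
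*and*
$$V_d(K_d)=\frac{2(p+\nu+2-2d)}{(2\nu+1-2d)(2p+3-2d)}\left(\frac{\Gamma(p+\nu+2-2d)}{\nu!\,(p-\nu)!\,\Gamma(\nu+1-d)}\right)^2.\tag{8}$$

By Plancherel's theorem, $V_0(K)=\int (K^*)^2$. Hence $T_0$ is the functional of Cheng, Fan and Marron (1997), and their Theorem 2 is the case $d=0$ restricted to Lipschitz $K$. Our proof does not use that theorem.

Under long memory ($d>0$) the best weight function is unbounded at the endpoint. Under antipersistence ($d<0$) it vanishes there.

## 4. Optimal weights and minimaxity in finite samples

Theorem 2 will be deduced from a result on the exact risk (3), which holds for the following class of spectra.

**CONDITION 2.** Either $g(\omega)=\varphi(4\sin^2(\omega/2))$ or $g(\omega)=1/\varphi(4\sin^2(\omega/2))$, where
$$\varphi(\mu)=c+\int_{[0,\infty)}\frac{\rho(dt)}{\mu+t}$$
for some $c\ge0$ and some nonnegative measure $\rho$, and $0<\varphi(\mu)<\infty$ for $\mu>0$.

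Examples are sums of independent AR(1) processes with nonnegative coefficients. Another example is fractionally differenced noise, for which
$$g=\sigma^2g_d,\qquad g_d(\omega)=|2\sin(\omega/2)|^{-2d},\qquad |d|<1/2.$$
Indeed, $\mu^{-\delta}=\pi^{-1}\sin(\pi\delta)\int_0^\infty t^{-\delta}(\mu+t)^{-1}dt$ for $0<\delta<1$. For this noise, Adenstedt (1974) showed that the best linear unbiased estimator of a constant mean from $m$ observations has weights proportional to
$$A_i^{d,m}=\frac{\Gamma(i-d)\,\Gamma(m+1-i-d)}{\Gamma(i)\,\Gamma(m+1-i)},\qquad 1\le i\le m.$$
We set $A_i^{d,m}=0$ for all other $i$.

**THEOREM 3.** *Under Condition 2, $J$ attains its minimum on $\mathcal W_n$. Let $w$ be any local minimizer of $J$ on $\mathcal W_n$, and let $m$ be the index of its last nonzero entry.*

(i) *The estimator (1) is minimax over $\mathcal F$ among all linear estimators that use only $Y_1,\dots,Y_m$.*

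(ii) *If $g=\sigma^2g_d$ with $|d|<1/2$, then $w$ is produced by the weights*
$$k_i=A_i^{d,m}\,(\theta-i)\tag{9}$$
*for some $\theta>m$. If $m<n$, one can take $\theta\le m+1-d$.*

In (ii), the quantities $p$, $\nu$, $C$, $\sigma$ and $n$ affect the best weights only through $m$ and $\theta$. It follows that, for this noise, nothing is gained asymptotically by letting the shape of the weights vary with $n$.

**COROLLARY 4.** *Let $g=\sigma^2g_d$ with $|d|<1/2$. As $n\to\infty$, the minimum of the risk (3) over all nonnegative weights $k_1,\dots,k_n$ is asymptotic to (6) with $K=K_d$.*

## 5. Concluding remarks

The asymptotic efficiency of the triangular function $K_0$ relative to $K_d$ is
$$\{T_d(K_d)/T_d(K_0)\}^{2/(2p+3-2d)}.$$
By Theorem 2 it is less than one for every $d\neq0$. For each $p$ and $\nu$ it tends to zero as $d\downarrow-1/2$. To see this, note that $K_0^*(1)=0$, while $K_0^*(0+)\ne0$ by Lemma 1. Hence $|\widehat{K_0^*}(\xi)|\sim|K_0^*(0+)|/|\xi|$ at infinity, so $V_d(K_0)\to\infty$, whereas (7) and (8) stay bounded.

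For $p=1$ and $\nu=0$, we have $K_0^*(t)=6(1-t)(1-2t)$ on $(0,1)$ and $|B(K_0)|=1/10$. Direct integration gives
$$V_d(K_0)=\frac{36(2-d-2d^2)}{(1+d)(3+2d)(5+2d)\,\Gamma(2+2d)\cos\pi d}.$$
The resulting efficiencies are as follows.

| $d$ | $-0.4$ | $-0.25$ | $0$ | $0.25$ | $0.4$ |
|---|---|---|---|---|---|
| Efficiency of $K_0$ | 0.63 | 0.90 | 1 | 0.97 | 0.96 |

In these cases the triangular function loses little under long memory, but considerably more under antipersistence.

All results above concern the endpoint itself and treat $d$ as known. Except in Theorem 3(i), the competitors are local polynomial estimators of the given degree with nonnegative weights. We do not claim minimaxity among all linear estimators based on the whole sample.

## 6. Proofs

**6.1. Signs and discretization.** Write $[t^j]\Pi$ for the coefficient of $t^j$ in a polynomial $\Pi$, with $[t^{-1}]\Pi=0$.

**LEMMA 1.** (i) *Every $w\in\mathcal W_n$ has exactly $p$ sign changes and is of the form (1). Its last nonzero entry and $b(w)$ both have sign $\eta$, and (3) holds.*

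(ii) *Every weight function satisfies $\eta B(K)>0$. If $K$ vanishes outside $(0,1)$, the polynomial $P$ in $K^*=PK$ has $p$ simple roots in $(0,1)$.*

**PROOF.** Suppose that $w$ has $q\le p$ sign changes. Separate its runs of constant sign by nonintegers $0<\tau_1<\dots<\tau_q<n$, and put $\Pi(t)=\prod_l(t-\tau_l)$. Then $\sum\Pi(i)w_i$ and $\sum i\Pi(i)w_i$ are nonzero, and both have the sign of the last nonzero entry of $w$.

If $q<p$, then by (2) these sums are $[t^\nu]\Pi$ and $[t^{\nu-1}]\Pi$. This is impossible, because the coefficients of $\Pi$ alternate in sign. So $q=p$, and the sums are $[t^\nu]\Pi$ and $b(w)+[t^{\nu-1}]\Pi$. The first has sign $\eta$, and $\eta[t^{\nu-1}]\Pi\le0$. Therefore $\eta b(w)>0$. The nonnegative weights $k_i=\eta w_i/\Pi(i)$ produce $w$.

The same argument proves (ii). Use integrals in place of sums, and take as the $\tau_l$ the roots of $P$ of odd multiplicity in $(0,\infty)$, or in $(0,1)$ for the second assertion.

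To prove (3), put $\mathcal E(F)=\sum w_iF(i)-F^{(\nu)}(0)/\nu!$ for $F\in C^{p+1}[0,n]$. We claim that $F^{(p+1)}\ge0$ implies $\eta\mathcal E(F)\ge0$. After subtracting a polynomial of degree at most $p$, we may assume that $F$ vanishes at $0,\tau_1,\dots,\tau_p$. The interpolation remainder formula gives $F\Pi\ge0$, so $\eta\sum w_iF(i)\ge0$. By Rolle's theorem $F^{(\nu)}$ has $p+1-\nu$ distinct zeros in $[0,n]$. The remainder formula for $F^{(\nu)}$ then gives $\eta F^{(\nu)}(0)\le0$, and the claim follows.

Apply the claim to $F(t)=\kappa t^{p+1}\pm f(t/n)$ with $f\in\mathcal F$. This gives $|\mathcal E(f(\cdot/n))|\le\kappa|b(w)|$, with equality for $f(x)=Cx^{p+1}/(p+1)!$. Hence (3) holds. $\square$

For vectors $w$ depending on $N\to\infty$, write $w\rightsquigarrow L$ if
$$N^\nu\sum_{i\le Nt}w_i\to\int_0^tL\qquad\text{for every }t>0.$$

**LEMMA 2.** *Assume Condition 1 and $V_d(K)<\infty$. Let $N\to\infty$ and $n\to\infty$ in such a way that $\int_{n/N}^\infty(1+t^{2p+1})K=O(1/N)$. Then the vector $w$ produced by (4) satisfies*
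$$N^{-\alpha/2}b(w)\to B(K),\qquad N^\beta\|w\|_g^2\to\sigma^2V_d(K),\qquad w\rightsquigarrow K^*.$$

**PROOF.** For $j\le2p+1$ we have $\sum_{i\le n}(i/N)^jk_i=\int t^jK+O(1/N)$. Thus $N^\nu w_i=k_iP^{N}(i/N)$, where the coefficients of the polynomial $P^{N}$ are within $O(1/N)$ of those of $P$ in $K^*=PK$. This gives the first limit.

Put $\ell(x)=\int_{(x-1)/N}^{x/N}K^*$, with $K^*=0$ on the negative axis, and let $v_i=\ell(i)$ for $i\in\mathbb Z$. Then $\sum_i|N^\nu w_i-v_i|=O(1/N)$, which gives the third limit. Since $\|x\|_g^2\le\gamma(0)(\sum|x_i|)^2$ and $N^{-2}=o(N^{2d-1})$, it remains to show that $N^{1-2d}\|v\|_g^2\to\sigma^2V_d(K)$.

The continuous integrable function $\ell$ has Fourier transform $\widehat{K^*}(N\xi)\chi(\xi)$, where $\chi(\xi)=\int_0^1e^{-\mathrm i\xi x}dx$. This transform is integrable by the Cauchy–Schwarz inequality, because $\int|\chi|^2|\xi|^{2d}<\infty$. By Fourier inversion,
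$$\hat v(\omega)=\sum_{j\in\mathbb Z}\widehat{K^*}(N\omega_j)\chi(\omega_j)\quad\text{a.e.},\qquad\omega_j=\omega+2\pi j.$$
For the term $j=0$, dominated convergence gives
$$\frac{N^{1-2d}}{2\pi}\int_{-\pi}^\pi|\widehat{K^*}(N\omega)\chi(\omega)|^2g(\omega)\,d\omega\to\sigma^2V_d(K).$$
For the other terms, note that $g(\omega)\sum_{j\ne0}|\chi(\omega_j)|^2|\omega_j|^{2d}\le\omega^2g(\omega)\sum_{j\neq0}|\omega_j|^{2d-2}$ is bounded. By Cauchy–Schwarz, the corresponding integral for their sum is at most a constant times $\int_{|\xi|>\pi N}|\widehat{K^*}|^2|\xi|^{-2d}$. This tends to zero. $\square$

**PROOF OF THEOREM 1.** Apply Lemma 2 with $N=nh$ and substitute in (3). $\square$

**6.2. A bound on sign changes.** The next lemma is the main step.

**LEMMA 3.** *Assume Condition 2. Let $w$ be a finitely supported sequence on $\mathbb Z$ and $Q$ a polynomial of degree $q\ge1$. Suppose that $W=Gw-Q$ vanishes wherever $w\ne0$. Then $w-W$ has at most $q$ sign changes on $\mathbb Z$.*

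**PROOF.** *Step 1: reduction to rational $\varphi$.* Put
$$\varphi^{(j)}(\mu)=c+\frac1j+\int_{[0,j]}\frac{\rho(dt)}{\mu+(\lfloor jt\rfloor+1)/j}.$$
On $(0,4]$ we have $\varphi^{(j)}\to\varphi$, $\varphi^{(j)}\le\varphi+1$ and $1/\varphi^{(j)}\le1/\varphi^{(j)}(4)$. In both cases of Condition 2, the corresponding autocovariances therefore converge to $\gamma$.

Let $S$ be the support of $w$, and let $w^{(j)}$ be the sequence supported in $S$ with $G^{(j)}w^{(j)}=Q$ on $S$. The covariance matrices on $S$ are positive definite, so $w^{(j)}\to w$ and $G^{(j)}w^{(j)}-Q\to W$ pointwise. Any finite alternating string of nonzero values of $w-W$ persists for large $j$. We may thus assume that
$$\varphi(\mu)=c_0+\psi(\mu),\qquad\psi(\mu)=\sum_{j=1}^L\frac{a_j}{\mu+t_j},\tag{10}$$
where $c_0$, $a_j$ and $t_j$ are positive and the $t_j$ are distinct.

*Step 2: the Stieltjes continued fraction.* If $L\ge1$, put $\zeta_1=1/\sum a_j$ and $\psi_1(\mu)=\sum a_jt_j/(\mu+t_j)$. Then $1-\zeta_1\mu\psi=\zeta_1\psi_1$, so that
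$$1/\psi=\zeta_1\mu+1/\varphi_1,\qquad\varphi_1=\psi/(\zeta_1\psi_1).$$
The poles of $\varphi_1$ are the $L-1$ zeros of $\psi_1$, which are negative. At each of them $\psi_1'<0$ and $\psi=1/(\zeta_1\mu)<0$, so the pole is simple with positive residue. Also $\varphi_1(\infty)>0$. Hence $\varphi_1$ has the form (10) with $L-1$ poles. Iterating from $\varphi_0=\varphi$ gives positive constants $c_l$ and $\zeta_l$ with
$$\varphi_{l-1}=c_{l-1}+\frac1{\zeta_l\mu+1/\varphi_l}\quad(1\le l\le L),\qquad\varphi_L=c_L.\tag{11}$$

*Step 3: extension to a strip.* Let $(Du)(i)=2u(i)-u(i-1)-u(i+1)$. This operator has symbol $4\sin^2(\omega/2)$. Define sequences on $\mathbb Z$ by
$$(u_0,y_0)=\begin{cases}(-W,-w)=(-Gw,-w)+(Q,0),&\text{if }G=\varphi(D),\\ (w,W)=(w,Gw)+(0,-Q),&\text{if }G=\varphi(D)^{-1},\end{cases}$$
and
$$u_{l+1}=u_l-c_ly_l\quad(0\le l\le L),\qquad y_l=y_{l-1}-\zeta_lDu_l\quad(1\le l\le L).$$
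Since $w_iW_i=0$ for all $i$, the sequence $u_1$ has the same signs as $w-W$. For the same reason,
$$u_0(i)\in\{0,u_1(i)\}\quad\text{for every }i.\tag{12}$$
Eliminating $y$ gives, for $1\le l\le L$,
$$(u_l-u_{l-1})/c_{l-1}+(u_l-u_{l+1})/c_l+\zeta_lDu_l=0.\tag{13}$$
Thus $u_l(i)$ is an average, with positive weights, of the values at the four neighbors of $(i,l)$.

The initial pair was written as a square summable pair plus a polynomial pair, and the recursion is linear. The square summable part satisfies $u_0=\varphi_0(D)y_0$. By (11) and induction it satisfies $u_l=\varphi_l(D)y_l$ for $l\le L$, so it contributes nothing to $u_{L+1}$. Since $D$ lowers degrees, the polynomial part of $u_l$, $l\ge1$, is a positive multiple of $Q$ plus terms of lower degree.

It follows that $u_{L+1}$ is a polynomial of degree $q$, and that $u_1(i),\dots,u_{L+1}(i)$ all have the sign of $Q(i)$ for large $|i|$. If $L=0$, the proof is complete.

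*Step 4: counting.* Suppose that $u_1$ takes nonzero values of alternating sign at $i_0<\dots<i_e$. Choose $I>\max_j|i_j|$ so large that $u$ has a constant nonzero sign on each vertical side of the lattice rectangle $\{-I,\dots,I\}\times\{1,\dots,L+1\}$.

Every nearest-neighbor component of $\{u>0\}$ in the rectangle meets the top row. If it did not, it would also avoid the vertical sides. Take a rightmost point at which $u$ attains its maximum over the component. None of its four neighbors has a larger value, by (12) if the neighbor lies in row 0. Its right neighbor has a strictly smaller value. This contradicts (13). The same argument applies to $\{u<0\}$.

Hence each $(i_j,1)$ is joined to a point $(i_j',L+1)$ by a lattice path in the rectangle on which $u$ keeps its sign. Consecutive paths have opposite signs and so are disjoint. By planarity, $i'_j<i'_{j+1}$. The polynomial $u_{L+1}$ therefore has at least $e$ sign changes, and $e\le q$. $\square$

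**6.3. Finite samples.** The case $j=0$ of the next lemma is Adenstedt's (1974) result. The general case is an exact counterpart of the asymptotic efficiency result of Dahlhaus (1995).

**LEMMA 4.** *Let $d<1/2$, $g=g_d$ and $A=A^{d,m}$. For $0\le j<m$, let $H_j$ be the monic orthogonal (Hahn) polynomial of degree $j$ for the weights $A$. Then*
$$G(AH_j)=\lambda_jH_j\ \text{ on }\{1,\dots,m\},\qquad\lambda_j=\Gamma(j+1-2d)/j!.$$

**PROOF.** Write $(x)_l$ for the rising factorial. We use the classical formulas
$$\gamma(l)=\frac{\Gamma(1-2d)}{\Gamma(1-d)^2}\frac{(d)_l}{(1-d)_l}\quad(l\ge0),\qquad\sum_lA_le^{\mathrm i(m+1-2l)x}=\Gamma(1-d)^2\,C_{m-1}^{(1-d)}(\cos x).\tag{14}$$
Here $C^{(1-d)}_{m-1}(\cos x)$ is the Gegenbauer polynomial, orthogonal for $(\sin x)^{2-2d}dx$ on $(0,\pi)$ [Szegő (1975), Chapter 4]. Thus
$$(GA)_i=\frac{\Gamma(1-d)^2}{\pi}\int_0^\pi\cos\{(m+1-2i)x\}\,C_{m-1}^{(1-d)}(\cos x)\,(2\sin x)^{-2d}\,dx.$$
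For $1\le i<m$, replacing $i$ by $i+1$ changes the cosine factor by $2\sin\{(m-2i)x\}\sin x$. This is $\sin^2x$ times a polynomial in $\cos x$ of degree less than $m-1$. So $GA$ is constant on $\{1,\dots,m\}$. By Vandermonde's identity the constant is
$$(GA)_1=\Gamma(1-2d)\sum_{l=0}^{m-1}\frac{(d)_l}{l!}\frac{(1-d)_{m-1-l}}{(m-1-l)!}=\lambda_0.$$

We now use induction on $j$, for all $d<1/2$ and $m>j$ simultaneously. Let tildes refer to the parameters $(d-1,m-1)$, and let $(\nabla x)_i=x_i-x_{i-1}$. Directly from the definitions,
$$\nabla(\tilde A\tilde H_{j-1})_i=A_i\big\{(i-d)(m-i)\tilde H_{j-1}(i)-(i-1)(m+1-i-d)\tilde H_{j-1}(i-1)\big\}.$$
The expression in braces has degree $j$ and leading coefficient $-(j+1-2d)$. By summation by parts, the left side annihilates polynomials of degree less than $j$. Hence it equals $-(j+1-2d)A_iH_j(i)$.

Put $x=G(AH_j)$. Since $DG=\tilde G$, the induction hypothesis gives
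$$x_{i+1}-x_i=\frac{\tilde\lambda_{j-1}}{j+1-2d}\tilde H_{j-1}(i)=j\lambda_j\tilde H_{j-1}(i),\qquad1\le i<m.$$
So on $\{1,\dots,m\}$, $x$ is a polynomial of degree $j$ with leading coefficient $\lambda_j$. For $l<j$ we have $\langle x,AH_l\rangle=\lambda_l\langle AH_j,H_l\rangle=0$. Therefore $x=\lambda_jH_j$ there. $\square$

**PROOF OF THEOREM 3.** The minimum exists because $\mathcal W_n$ is closed and nonempty and $J$ is a positive definite quadratic form. Let $w$ be a local minimizer with support $S$. By Lemma 1, $|S|\ge p+1$.

Call $v\in\mathbb R^n$ a contrast if it annihilates polynomials of degree at most $p$. If a contrast $v$ is supported in $S$, then $w+tv\in\mathcal W_n$ for small $|t|$. Hence $(Gw)_i+\kappa^2b(w)i^{p+1}$ agrees on $S$ with a polynomial of degree at most $p$. In other words, $W=Gw-Q$ vanishes on $S$ for a polynomial $Q$ of degree $p+1$ whose leading coefficient $-\kappa^2b(w)$ has sign $-\eta$. For every contrast $v$,
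$$J(w+v)-J(w)=2\langle W,v\rangle+J(v).\tag{15}$$

Let $i\in\{1,\dots,n\}\setminus S$, and let $j$ be the nearest point of $S$ to the left of $i$, or the nearest to the right. There is a contrast $v$ supported in $S\cup\{i\}$ with $v_i=w_j$. For small $t>0$ the vector $w+tv$ still has $p$ sign changes. By (15),
$$W_iw_j\ge0.\tag{16}$$
In particular, $\eta W_i\ge0$ for $m<i\le n$.

Suppose that $W_i\neq0$ for some $1\le i<m$. The sequence $w-W$ equals $w$ on $S$. By (16), its sign at $i$ is opposite to its sign at each adjacent point of $S$. It therefore has at least $p+1$ sign changes on $\{1,\dots,m\}$. It has sign $\eta$ at $m$ and, since $Gw$ is bounded, sign $-\eta$ far to the right. This makes at least $p+2$ sign changes, contrary to Lemma 3.

Thus $W=0$ on $\{1,\dots,m\}$, and (15) yields
$$J(u)\ge J(w)+\|u-w\|_g^2\quad\text{if $u\in\mathbb R^n$ satisfies (2) and $\eta u_i\ge0$ for all $i>m$.}\tag{17}$$

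For (i), consider an estimator $\nu!n^\nu\sum_{i\le m}u_iY_i$. If $u$ violates (2), its maximal risk is infinite, because $\mathcal F$ contains all polynomials of degree at most $p$. Otherwise its risk at $f(x)=Cx^{p+1}/(p+1)!$ is $\nu!^2n^{2\nu}J(u)$. Now apply (17) and (3).

For (ii), replacing $\kappa$ by $\kappa/\sigma$, we may take $\sigma=1$. If $m=p+1$, then (2) determines $w$ and any $\theta>m$ will do. Let $m\ge p+2$ and $A=A^{d,m}$. We have $Gw=Q$ on $\{1,\dots,m\}$, and the covariance matrix on this set is invertible. By Lemma 4, $w=AR$ for a polynomial $R$ of degree $p+1$ whose leading coefficient has sign $-\eta$. Since $\eta R(m)>0$, $R$ has a root $\theta>m$. For any such root, $w_i=A_i(\theta-i)P(i)$ with $\deg P=p$. This proves (9).

Finally, let $m<n$ and write $R(t)=R(m+1-d)+(m+1-d-t)R_1(t)$. For all $i$,
$$A_i^{d,m}(m+1-d-i)=A_i^{d,m+1}(m+1-i).$$
By Lemma 4 with $m+1$ in place of $m$, the second term in $R$ contributes to $Gw$ a polynomial of degree at most $p+1$ on all of $\{1,\dots,m+1\}$. As $m\ge p+2$, that polynomial is $Q-\lambda_0R(m+1-d)$. Hence
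$$W_{m+1}=R(m+1-d)\,\{(GA)_{m+1}-\lambda_0\}.$$
The factor in braces is negative. For $d\le0$, (14) gives $\gamma(l)\le0$ for $l\ge1$. For $d>0$, it shows that $\gamma(l)$ is strictly decreasing in $l\ge0$, so $(GA)_{m+1}<(GA)_m=\lambda_0$.

Since $\eta W_{m+1}\ge0$, we obtain $\eta R(m+1-d)\le0$. So $R$ has a root in $(m,m+1-d]$. $\square$

**6.4. Passage to the limit.** The functional $T_d$ depends on the noise only through $d$, so from now on we take $g=g_d$. Let $N\to\infty$ and $n/N\to\infty$. Choose $C$ so that $\kappa^2=N^{-\alpha-\beta}$, and put
$$J_N(w)=N^\beta J(w)=N^{-\alpha}b(w)^2+N^\beta\|w\|_g^2.$$
Let $P_j$ be the monic orthogonal polynomials for $U(t)=\{t(1-t)\}^{-d}I_{(0,1)}(t)$. Define
$$V^*=\sum_{j=0}^{p+1}\lambda_j\frac{(\int P_jK_d^*)^2}{\int P_j^2U},\qquad\Phi(c)=B(K_d)^2c^\alpha+V^*c^{-\beta}.\tag{18}$$
Both coefficients of $\Phi$ are positive, so $\Phi$ has a unique minimizer $c_0\in(0,\infty)$. Let $L_c(t)=c^{-\nu-1}K_d^*(t/c)$, which is the equivalent kernel of $K_d(\cdot/c)$.

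**LEMMA 5.** *Let $w=w^N$ be local minimizers of $J_N$ on $\mathcal W_n$ with $J_N(w)$ bounded, and let $m$ be the last nonzero index of $w$. Every subsequence has a further subsequence along which, for some $c\in(0,\infty)$,*
$$m/N\to c,\qquad J_N(w)\to\Phi(c),\qquad w\rightsquigarrow L_c.$$
*Moreover, $V_d(K_d)\le V^*$.*

**PROOF.** If $m$ were bounded along a subsequence, (2) would keep $\|w\|_g$ away from zero and $J_N(w)$ would be unbounded. So $m\to\infty$. Since $\Gamma(i-d)/\Gamma(i)\sim i^{-d}$ and $U$ is integrable, the measures $m^{2d-1}\sum_iA_i^{d,m}\delta_{i/m}$ converge weakly on $[0,1]$ to $U(t)\,dt$.

Take $\theta$ from Theorem 3(ii), and pass to a subsequence with $m/\theta\to z\in[0,1]$. Put $K^{(z)}(t)=(1-zt)U(t)$. The rescaled moment matrices of the weights (9) converge to the nonsingular moment matrix of $K^{(z)}$. Consequently,
$$m^\nu w_i=m^{2d-1}A_i^{d,m}R_m(i/m),\tag{19}$$
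where the polynomials $R_m$ have degree at most $p+1$ and converge to the polynomial $R$ with $UR=(K^{(z)})^*$.

Hence $m^{-\alpha/2}b(w)\to B(K^{(z)})$, which is nonzero by Lemma 1. Boundedness of $J_N(w)$ now forces $m=O(N)$. So eventually $m<n$ and $\theta\le m+1-d$. This gives $z=1$ and $K^{(z)}=K_d$.

By Lemma 4,
$$\|w\|_g^2=\sum_{j=0}^{p+1}\lambda_j\frac{\langle w,H_j\rangle^2}{\langle A^{d,m}H_j,H_j\rangle}.$$
Convergence of moments gives $m^{-j}H_j(mt)\to P_j(t)$ coefficientwise. Thus $m^\beta\|w\|_g^2\to V^*$, and $J_N(w)=\Phi(m/N)(1+o(1))$. So $m/N$ stays in a compact subset of $(0,\infty)$, and we pass to a subsequence with $m/N\to c$. Then (19) gives $w\rightsquigarrow L_c$.

Finally, (19) gives $m^\nu\hat w(\xi/m)\to\widehat{K_d^*}(\xi)$ for each $\xi$. Applying Fatou's lemma to
$$m^\beta\|w\|_g^2=\frac1{2\pi}\int_{|\xi|<\pi m}|m^\nu\hat w(\xi/m)|^2\,m^{-2d}g_d(\xi/m)\,d\xi$$
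yields $V_d(K_d)\le V^*$. $\square$

**PROOF OF THEOREM 2.** *The inequality.* Since $B(K)\ne0$, we need only consider $K$ with $V_d(K)<\infty$. Such functions exist, for instance $I_{(0,1)}$. Replacing $K$ by $K(\cdot/c)$ multiplies $B(K)^2$ by $c^\alpha$ and $V_d(K)$ by $c^{-\beta}$, and leaves $T_d(K)$ unchanged. We may therefore scale $K$ so that
$$B(K)^2+V_d(K)=r^{-r}s^{-s}\,T_d(K)^{2/(\alpha+\beta)}.$$

Let $n/N\to\infty$ fast enough for Lemma 2 to apply, and let $v^N\in\mathcal W_n$ be produced by (4). Then $J_N(v^N)\to B(K)^2+V_d(K)$. Let $w^N$ minimize $J_N$ on $\mathcal W_n$. Since $J_N(w^N)\le J_N(v^N)$, Lemma 5 gives
$$B(K)^2+V_d(K)\ge\Phi(c_0)=r^{-r}s^{-s}\big\{|B(K_d)|^\beta(V^*)^{\alpha/2}\big\}^{2/(\alpha+\beta)}.$$
That is, $T_d(K)\ge|B(K_d)|^\beta(V^*)^{\alpha/2}$. Lemma 5 also gives $V_d(K_d)\le V^*$. Taking $K=K_d$ shows that $V_d(K_d)=V^*$, and the inequality of the theorem follows. Formulas (7) and (8) are derived in the Appendix.

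*The case of equality.* Suppose that $T_d(K)=T_d(K_d)$, so that $J_N(v^N)\to\Phi(c_0)$. Let $m_N$ be the last nonzero index of $w^N$. Since $c_0$ is the only minimizer of $\Phi$, Lemma 5 gives $m_N/N\to c_0$, $J_N(w^N)\to\Phi(c_0)$ and $w^N\rightsquigarrow L_{c_0}$. Put
$$\mathcal P_N=\{u\in\mathcal W_n:\eta u_i\ge0\text{ for all }i>m_N\}.$$
We first prove the following statement, which may be applied along any subsequence.

(∗) *If $\limsup J_N(u^N)\le\Phi(c_0)$, and each $u^N$ is either a local minimizer on $\mathcal W_n$ or an element of $\mathcal P_N$, then $u^N\rightsquigarrow L_{c_0}$.*

For local minimizers this follows from Lemma 5. For $u^N\in\mathcal P_N$, put $x=u^N-w^N$. By (17), $N^\beta\|x\|_g^2\to0$. For fixed $t$, Parseval's identity and the Cauchy–Schwarz inequality give
$$\Big|\sum_{i\le Nt}x_i\Big|^2\le\frac{\|x\|_g^2}{2\pi}\int_{-\pi}^\pi\frac{\min(Nt,\pi/|\omega|)^2}{g_d(\omega)}\,d\omega=O(N^{1-2d})\|x\|_g^2=o(N^{-2\nu}).$$
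This proves (∗).

We next show that $v^N\in\mathcal P_N$ for large $N$. This is immediate if $p=0$. For $p\ge1$, let $\mathcal C_N$ be the closed set of $u\in\mathcal W_n$ with at most $p-1$ sign changes among their first $m_N$ entries. A vector in $\mathcal W_n\setminus\mathcal P_N$ changes sign after $m_N$, because its last nonzero entry has sign $\eta$. So $\mathcal W_n\setminus\mathcal P_N$ is a relatively open subset of $\mathcal W_n$ contained in $\mathcal C_N$.

Suppose that $v^N\notin\mathcal P_N$ along a subsequence, and let $u^N$ minimize $J_N$ on $\mathcal C_N$. Then $J_N(u^N)\le J_N(v^N)$, and $u^N$ either lies in $\mathcal P_N$ or is a local minimizer on $\mathcal W_n$. By (∗), $u^N\rightsquigarrow L_{c_0}$. By Lemma 1, there are points $0=t_0<\dots<t_{p+1}<c_0$ such that the integrals of $L_{c_0}$ over $(t_j,t_{j+1})$ are nonzero and alternate in sign. Since $m_N/N\to c_0$, the first $m_N$ entries of $u^N$ eventually have $p$ sign changes. This contradicts $u^N\in\mathcal C_N$.

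Now (∗) gives $v^N\rightsquigarrow L_{c_0}$, while Lemma 2 gives $v^N\rightsquigarrow K^*$. Thus $K^*=L_{c_0}$ almost everywhere. Write this identity as $PK=\bar PK_d(\cdot/c_0)$, where $\bar P$ has degree $p$ and has $p$ simple roots in $(0,c_0)$. Multiplying by $P$ shows that $P\bar P\ge0$ on $(0,c_0)$. So $P$ vanishes at every root of $\bar P$ and is a positive multiple of $\bar P$. Hence $K$ is a multiple of $K_d(\cdot/c_0)$. The converse follows from the scale invariance of $T_d$. $\square$

**PROOF OF COROLLARY 4.** Dividing the observations by $\sigma$, we may take $\sigma=1$. For fixed $C$, define $N$ by $\kappa^2=N^{-\alpha-\beta}$. Since $\alpha+\beta>2p+2$, we have $N\to\infty$ and $n/N\to\infty$. By Lemma 2, the vectors produced by $K_d(\cdot/c_0)$ satisfy $J_N\to\Phi(c_0)$. By Lemma 5, $\liminf\min_{\mathcal W_n}J_N\ge\Phi(c_0)$. The minimal risk is therefore asymptotic to $\nu!^2n^{2\nu}N^{-\beta}\Phi(c_0)$, which is (6) with $K=K_d$. $\square$

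## Appendix

**Calculation of $B(K_d)$ and $V_d(K_d)$.** We follow the telescoping calculation of Cheng, Fan and Marron (1997), with Jacobi polynomials in place of Legendre polynomials. For the weight $t^x(1-t)^y$ on $(0,1)$, the coefficient of $t^\nu$ in the monic orthogonal polynomial of degree $j\ge\nu$ is
$$(-1)^{j-\nu}\binom j\nu\frac{\Gamma(j+x+1)\,\Gamma(j+\nu+x+y+1)}{\Gamma(\nu+x+1)\,\Gamma(2j+x+y+1)}.\tag{20}$$
For $x=y=-d$ the squared norm is
$$\int P_j^2U=\frac{j!\,\Gamma(j+1-d)^2\,\Gamma(j+1-2d)}{\Gamma(2j+1-2d)\,\Gamma(2j+2-2d)};$$
see Szegő (1975), Chapter 4.

Let $\Pi$ be the monic orthogonal polynomial of degree $p+1$ for the weight $K_d$. Then $0=\int\Pi K_d^*=B(K_d)+[t^\nu]\Pi$. Formula (20) with $x=-d$ and $y=1-d$ gives (7).

The moment conditions give $\int P_jK_d^*=[t^\nu]P_j$ for $j\le p$, which is zero for $j<\nu$. By (7) and (20),
$$\int P_{p+1}K_d^*=B(K_d)+[t^\nu]P_{p+1}=\frac{p+1-\nu}{2p+3-2d}\,[t^\nu]P_{p+1}.$$
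For $j\ge\nu$, put
$$E_j=\frac{\Gamma(j+\nu+1-2d)}{\nu!\,(j-\nu)!\,\Gamma(\nu+1-d)}.$$
Since $(j+1-\nu)E_{j+1}=(j+\nu+1-2d)E_j$,
$$\lambda_j\frac{([t^\nu]P_j)^2}{\int P_j^2U}=(2j+1-2d)E_j^2=\frac{(j+1-\nu)^2E_{j+1}^2-(j-\nu)^2E_j^2}{2\nu+1-2d}.$$
Summing in (18), we obtain
$$V_d(K_d)=V^*=(p+1-\nu)^2E_{p+1}^2\left(\frac1{2\nu+1-2d}+\frac1{2p+3-2d}\right),$$
which is (8).
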